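\documentclass[12pt,a4paper]{article}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\renewcommand{\labelenumi}{(\roman{enumi})}
\def \bR {\mathbb{R}}
\def \bE {\mathbb{E}}
\def \cG {\mathcal{G}}
\def \cMG {\mathcal{MG}}
\def \cT {\mathcal{T}}
\def \core {\mathsf{C}}
\def \mcore {\mathsf{MC}}
\def \PI {\mathsf{PI}}
\def \Sel {\mathsf{S}}
\def \eps {\varepsilon}
\def \im {\mathrm{i}}

\begin{document}

\title{On the price of monotonicity\\ in the $k$-additive core}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $k$-additive core of a game consists of the efficient $k$-additive games
which dominate it, and its monotonic version keeps only the monotone ones. We
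show that this restriction can raise the order needed to follow a game closely
from a constant to almost the square root of the number $n$ of players. For all
small $\eps,\gamma>0$ there is a constant $k$ such that, for all large $n$, some
monotone game of total worth 1 has the following properties. An element of its
$k$-additive core overpays no coalition by more than $\eps$. Its monotonic
$k$-additive core is nonempty, and yet, up to order $n^{1/2-\gamma}$, every
element of the monotonic core overpays a fraction at least $1-\eps$ of the
coalitions by at least $1-\eps$. Moreover, the game is at uniform distance at
least $1/2-\eps$ from all monotone games of that order. A weaker gap appears
already for $k=2$. We derive a consequence for the induced preimputations, and
we show that monotonicity has a benefit too: every element of the monotonic
$k$-additive core of a nonnegative game can be shared so that each coalition
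receives at least a fraction of order $1/k^2$ of its worth.
\end{abstract}

\section{Introduction}
A cooperative game $v$ on a set $N$ of $n$ players is given by $2^n-1$ numbers,
the worths $v(S)$ of the coalitions. A large part of the theory aims at
replacing it by a simpler object to which no coalition can object. The core
\cite{gil53,sha71} does this with additive games: it collects the additive
$\phi$ such that $\phi(N)=v(N)$ and $\phi(S)\geq v(S)$ for all $S$.

Since such a $\phi$ need not exist, Grabisch and Miranda \cite{grmi08,migr10}
allow $\phi$ to be $k$-additive \cite{gra97}, which means that payments are made
to groups of at most $k$ players. This gives the $k$-additive core, and, if
$\phi$ is also required to be monotone, the monotonic $k$-additive core.
Monotonicity is natural in game theory, where a coalition should not lose by
admitting a new member. It is compulsory in decision theory, where the same sets
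were considered in order to approximate a capacity from above by a capacity with
few parameters \cite{gra99,migrgi06}. In both settings one looks for elements
whose overpayments $\phi(S)-v(S)$ are small, see, e.g., \cite{grru20}.

Grabisch and Li \cite{grli11} showed that the unrestricted version is very
large: under any positive sharing rule, the 2-additive core induces all
preimputations. They also asked what changes when monotonicity is imposed, and
found this case much harder. For a monotone game and $k=1$ nothing changes,
because all core elements are monotone. One may hope that in general little
changes: if a monotone game is followed closely by a dominating game of low
order, then a \emph{monotone} game of somewhat higher order should do almost as
well. This hope also underlies the use of $k$-additive capacities as models for
capacities whose high order interactions are negligible.

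The purpose of this paper is to show that it is unfounded. We normalize
$v(N)=1$, and prove the following.
\begin{enumerate}
\item For all small $\eps,\gamma>0$ there is $k=k(\eps,\gamma)$ such that, for
  all large $n$, some capacity is within $\eps$ of an element of its
  $k$-additive core, whereas every element of its monotonic core of order
  $n^{1/2-\gamma}$ (a nonempty set) overpays a fraction at least $1-\eps$ of the
  coalitions by at least $1-\eps$. Even without domination, no monotone game of
  that order is closer than $1/2-\eps$ to this capacity. This is our main result
  (Theorem~\ref{th:main}). In particular, no function of $k$ and $\eps$ alone
  bounds the order needed to restore monotonicity.
\item For $k=2$ and $n$ large, a capacity with a nonempty core can be within
  $\eps$ of its 2-additive core, and at distance at least a negative power of
  $\ln(1/\eps)$ from all monotone games of order $K\leq n^{1/2-\gamma}$. This
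  holds for all small $\eps\geq K^2n^{\gamma-1}$ (Theorem~\ref{th:two}).
\item For an explicit positive sharing rule, the gap in (i) carries over to the
  payoff of a single player (Corollary~\ref{cor:imp}). On the positive side,
  each element of the monotonic $k$-additive core of a nonnegative game has a
  sharing value, depending on the element, which gives every coalition at least
  a fraction of order $1/k^2$ of its worth, and this order is optimal
  (Theorem~\ref{th:sel}). This last result builds on an inequality of Agarwal
  and Ben-David \cite{agbe24}.
\end{enumerate}

A $k$-additive game is a polynomial of degree $k$ on $\{0,1\}^n$, so that (i)
and (ii) are statements on shape preserving approximation. The closest earlier
result we know of is that of Lorentz and Zeller \cite{loze69}: for a monotone
function of one variable, the ratio between the errors of monotone and of
unconstrained polynomial approximation can be unbounded. There, both errors tend
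to zero with the degree. Here the monotone error stays close to $1/2$ while the
degree grows as a power of the dimension. Our random coalitions are obtained by
rounding weakly correlated Gaussian variables and are compared by interpolation,
as in the work on the Forrelation problem \cite{aar10,rata19,basi21}. Matching
finitely many moments along one Gaussian direction is a known device for lower
bounds \cite{dikast17}, and the quadratic form we use is the energy of
Hopfield's model \cite{hop82}. The new ingredient is Theorem~\ref{th:order}:
monotone games of low order respect a comparison between random coalitions which
general monotone games do not respect.

Section~\ref{sec:def} fixes the notation, and Section~\ref{sec:basic} lists the
cases where monotonicity is easily restored. The comparison theorem is proved in
Section~\ref{sec:order}, and the two gap theorems in Section~\ref{sec:gap}.
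Section~\ref{sec:imp} deals with preimputations.

We drop the braces around singletons when convenient. A vector $x\in\bR^n$ is
identified with the additive game $x(S):=\sum_{i\in S}x_i$. The Euclidean norm
is $\|\cdot\|$, and $Z$ always denotes a standard Gaussian variable.

\section{Notations and definitions}\label{sec:def}
Let $N:=\{1,\ldots,n\}$. A \emph{game} is a function $v:2^N\rightarrow\bR$
vanishing on $\emptyset$. It is \emph{monotone} if it is nondecreasing for
inclusion, and a \emph{capacity} if in addition $v(N)=1$. We put
$\|v\|_\infty:=\max_S|v(S)|$. The \emph{M\"obius transform} $m^v$ is determined
by $v(S)=\sum_{T\subseteq S}m^v(T)$ for all $S$. We say that $v$ is
\emph{$k$-additive}, or of \emph{order} $k$, if $m^v(T)=0$ whenever $|T|>k$
(thus ``at most'' is always understood). Equivalently, $v(S)$ is a polynomial of
degree at most $k$ in the indicator vector of $S$.

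We use the following sets and mappings, with the notation of \cite{grli11}.
\begin{enumerate}
\item The set $\cG^k(N)$ of $k$-additive games, and its subset $\cMG^k(N)$ of
  monotone games. Both increase with $k$.
\item The \emph{$k$-additive core} and the \emph{monotonic $k$-additive core}
\begin{align*}
\core^k(v)&:=\{\phi\in\cG^k(N)\mid \phi\geq v \text{ and } \phi(N)=v(N)\},\\
\mcore^k(v)&:=\core^k(v)\cap\cMG^k(N).
\end{align*}
The classical core is $\core^1(v)$.
\item The set of \emph{preimputations} $\PI(v):=\{x\in\bR^n\mid x(N)=v(N)\}$.
\item The \emph{sharing values}. A sharing function $q$ gives, for each nonempty
  $T$, a probability vector $(q(T,i))_{i\in T}$. It is \emph{positive} if all
  these numbers are positive. Its sharing value is
\[
x^q_i(\phi):=\sum_{T\ni i}q(T,i)m^\phi(T),\quad i\in N.
\]
The \emph{selectope} $\Sel(\phi)$ is the polytope of all $x^q(\phi)$.
\item The \emph{multilinear extension} \cite{owe72}
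\[
\tilde\phi(y):=\sum_{T\subseteq N}m^\phi(T)\prod_{i\in T}y_i,\quad y\in[0,1]^n.
\]
\end{enumerate}

The number $\tilde\phi(y)$ is the expectation of $\phi(S)$ when each player $i$
joins $S$ independently with probability $y_i$. Hence the partial derivative
$\partial_i\tilde\phi$ is an average of marginal contributions of $i$. If
$\phi\in\cMG^K(N)$, it is a polynomial of degree at most $K-1$ which does not
involve $y_i$, and
\begin{equation}\label{eq:deriv}
0\leq\partial_i\tilde\phi(y)\leq\phi(N),\quad y\in[0,1]^n.
\end{equation}

\section{Basic results and facts on the monotonicity constraint}\label{sec:basic}
There are three situations where monotonicity comes at a low price.
\begin{proposition}\label{prop:easy}
Let $v$ be a capacity.
\begin{enumerate}
\item $\mcore^1(v)=\core^1(v)$. If $v$ is within $\eps$ of an additive game, it
  is within $2\eps$ of a monotone additive game.
\item If $\pi\in\core^k(v)$ and $\|\pi-v\|_\infty\leq\eps$, then some
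  $\phi\in\cMG^k(N)$ satisfies $0\leq\phi-v\leq(n+1)\eps$.
\item There is an absolute constant $C$ such that, if $v$ takes only the values
  0 and 1 and is within $1/4$ of a $k$-additive game, then $v$ itself has order
  $Ck^2$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) A core element satisfies $x_i\geq v(i)\geq 0$. Suppose
$\|x-v\|_\infty\leq\eps$ and let $A:=\{i\mid x_i<0\}$. Then $x(A)\geq-\eps$, so
replacing these coordinates by 0 changes each $x(S)$ by at most $\eps$.

(ii) We have $\pi(S\cup i)-\pi(S)\geq-\eps$, so
$\phi(S):=\pi(S)+\eps|S|$ is suitable.

(iii) This is the theorem of Aaronson et al. \cite{abkrt21} that the degree of a
Boolean function is at most a constant times the square of its approximate
degree.
\end{proof}

\begin{remark}
Theorem 5 and Corollary 2 in the arXiv version of \cite{grli11} state that, for
certain selectors including the marginal values, monotonicity merely adds the
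constraint $x\geq0$ to the induced preimputations. Their proof uses that a
linear map commutes with the intersection of polyhedra, where only one inclusion
holds, and the statements can fail. Take $n=4$, $v(N)=1$, and $v(S)=1/3$ for all
other nonempty $S$. The game $\frac13|S|-\frac1{18}\binom{|S|}{2}$ belongs to
$\mcore^2(v)$. By that corollary, $(1/3,0,0,2/3)$ should be the marginal vector
of some $\phi\in\mcore^2(v)$ for the order $1,2,3,4$. But then $\phi=1/3$ on all
nonempty subsets of $\{1,2,3\}$, which gives $m^\phi(\{1,2,3\})=1/3\neq0$. We
make no use of these statements.
\end{remark}

\section{Random coalitions and monotone games of low order}\label{sec:order}
In this section and the next one, we fix $\gamma\in\left]0,1/2\right[$ and an
integer $K$ with $1\leq K\leq n^{1/2-\gamma}$, and we put
\[
j:=\lceil 4/\gamma\rceil,\qquad d:=\lceil K^2n^\gamma\rceil,\qquad
\kappa:=\frac dn,\qquad \eta:=\sqrt{\frac{6\ln n}{d}}.
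\]
Thus
\begin{equation}\label{eq:par}
d\geq n^\gamma,\qquad \kappa\leq 2K^2n^{\gamma-1}\leq 2n^{-\gamma},\qquad
\eta\leq K\eta\leq\sqrt{6\ln n}\;n^{-\gamma/2}.
\end{equation}
We assume $n^\gamma\geq 2$, so that $\kappa\leq1$. The constants in $O(\cdot)$
depend on $\gamma$ only.

We first attach to each player a vector, in such a way that distinct vectors are
almost orthogonal and small coalitions have small sums.
\begin{lemma}\label{lem:frame}
There exist $a_1,\ldots,a_n\in\{-1,1\}^d$ such that, with
$\rho_{il}:=\langle a_i,a_l\rangle/d$ and $\bar a:=\frac1n\sum_ia_i$:
\begin{enumerate}
\item $|\rho_{il}|\leq\eta$ for all $i\neq l$;
\item $d\sum_{i\neq l}\rho_{il}^2\leq n^2+5n$, the sum being over ordered pairs;
\item $\|\bar a\|^2\leq5\kappa$;
\item $\|\sum_{i\in R}a_i\|^2\leq 4rd+12r^2\ln(en/r)$ for all $R\subseteq N$ with
  $|R|=r\geq1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose all coordinates independently and uniformly. By Hoeffding's inequality,
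(i) fails with probability at most $\binom n2 2e^{-d\eta^2/2}\leq1/n$. The
variables $d\rho_{il}^2$, $i<l$, are pairwise independent, with mean 1 and
variance at most 2. So the sum in (ii) has mean $n^2-n$ and variance at most
$4n^2$, and (ii) fails with probability at most $1/9$. Since
$\bE\|\bar a\|^2=\kappa$, (iii) fails with probability at most $1/5$.

Fix $R$ of size $r$. The coordinates $X_1,\ldots,X_d$ of
$r^{-1/2}\sum_{i\in R}a_i$ are independent and satisfy
$\bE e^{\lambda X_1}\leq e^{\lambda^2/2}$ for all $\lambda$. With $Z$
independent of $X_1$, this gives
$\bE e^{X_1^2/4}=\bE e^{ZX_1/\sqrt2}\leq\bE e^{Z^2/4}=\sqrt2$. By Markov's
inequality, $R$ violates (iv) with probability at most
$2^{d/2}e^{-d}(en/r)^{-3r}$. There are at most $(en/r)^r$ such sets, so (iv)
fails with probability at most $\sum_{r\geq1}e^{-2r}<1/6$. As $n\geq2$, the four
bounds add up to less than 1.
\end{proof}

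We fix such vectors and define
\[
b(S):=\frac1n\sum_{i\in S}(a_i-\bar a)\in\bR^d,\quad S\subseteq N.
\]
The map $b$ is additive and $b(\emptyset)=b(N)=0$. In particular,
$S\mapsto\|b(S)\|^2$ is a 2-additive game.
\begin{lemma}\label{lem:small}
For every $R\subseteq N$ and every real $L\geq1$,
\[
\|b(R)\|^2\leq 42\frac{|R|}{n},\qquad \|b(R)\|\leq L\frac{|R|}{n}+\xi_L,
\qquad\text{where }\xi_L:=9\big(\kappa+e^{-L^2/200}\big).
\]
\end{lemma}
\begin{proof}
We may assume $t:=|R|/n>0$. By (iii) and (iv) of Lemma~\ref{lem:frame},
\[
\|b(R)\|^2\leq2\Big\|\frac1n\sum_{i\in R}a_i\Big\|^2+2t^2\|\bar a\|^2
\leq18t\kappa+24t^2\ln(e/t).
\]
The first claim follows from $\kappa\leq1$ and $t\ln(e/t)\leq1$. We also get
$\|b(R)\|\leq\sqrt{18t\kappa}+5t\sqrt{\ln(e/t)}$. The first term is at most
$Lt/2+9\kappa/L$. The second one is at most $Lt/2$ unless $t<e^{1-L^2/100}$, in
which case it is at most $5\sqrt t\leq9e^{-L^2/200}$.
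\end{proof}

Let $G$ be a standard Gaussian vector in $\bR^d$ and
$Z_i:=\langle a_i,G\rangle/\sqrt d$. The $Z_i$ are standard Gaussian variables
with correlations $\rho_{il}$. For a continuous $\psi:\bR\rightarrow[0,1]$, we
define the \emph{random coalition} $S_\psi$ as follows: given $G$, the players
join independently, player $i$ with probability $\psi(Z_i)$. Therefore, for every
game $\phi$,
\begin{equation}\label{eq:ext}
\bE\phi(S_\psi)=\bE\tilde\phi(\psi(Z_1),\ldots,\psi(Z_n)).
\end{equation}
For $\psi\equiv1/2$ we obtain a uniformly distributed coalition, denoted by $U$.
\begin{lemma}\label{lem:conc}
Let $\hat\psi_0:=\bE\psi(Z)$ and $\hat\psi_1:=\bE[Z\psi(Z)]$. Uniformly in $\psi$,
\[
\bE\Big|\frac{|S_\psi|}{n}-\hat\psi_0\Big|=O(n^{-\gamma/5}),\qquad
\bE\Big|\|b(S_\psi)\|-|\hat\psi_1|\Big|=O(n^{-\gamma/5}).
\]
\end{lemma}
\begin{proof}
Let $Y_i$ be the indicator of $i\in S_\psi$, and let $(\hat\psi_r)_{r\geq0}$ be
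the coefficients of $\psi$ in the orthonormal Hermite basis, so that
$\sum_r\hat\psi_r^2\leq1$. For $i\neq l$, Mehler's formula
\cite[Ch.~11]{odo14} gives
$\bE[Y_iY_l]=\bE[\psi(Z_i)\psi(Z_l)]=\sum_r\hat\psi_r^2\rho_{il}^r$. Hence
\[
|\bE[Y_iY_l]-\hat\psi_0^2|\leq\eta,\qquad
|\bE[Y_iY_l]-\hat\psi_0^2-\hat\psi_1^2\rho_{il}|\leq\rho_{il}^2.
\]
Thus $|S_\psi|/n$ has mean $\hat\psi_0$ and variance at most $1/n+\eta$, and the
first claim follows from (\ref{eq:par}).

Put $u:=\frac1n\sum_iY_ia_i$. We have
$\frac d{n^2}\sum_{i\neq l}\rho_{il}\leq\|\bar a\|^2$, so by
Lemma~\ref{lem:frame},
\[
\bE\|u\|^2\leq\kappa+\frac d{n^2}\sum_{i\neq l}
\big(\hat\psi_0^2\rho_{il}+\hat\psi_1^2\rho_{il}^2+|\rho_{il}|^3\big)
\leq6\kappa+(\hat\psi_1^2+\eta)\Big(1+\frac5n\Big).
\]
Let $g:=G/\sqrt d$. Then $\bE\|g\|^2=1$ and
$\bE\langle u,g\rangle=\frac1n\sum_i\bE[Y_iZ_i]=\hat\psi_1$, whence
\[
\bE\|u-\hat\psi_1g\|^2=\bE\|u\|^2-\hat\psi_1^2=O(\kappa+\eta).
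\]
Moreover, $\bE(\|g\|-1)^2\leq\bE(\|g\|^2-1)^2=2/d$, and
$\|b(S_\psi)-u\|\leq\|\bar a\|\leq\sqrt{5\kappa}$. The triangle inequality and
(\ref{eq:par}) give the second claim.
\end{proof}

Let $\cT_j$ be the space of real trigonometric polynomials of degree at most
$j$. The next lemma provides a bounded function which imitates a small point
mass placed at an arbitrarily remote point $z_0$.
\begin{lemma}\label{lem:mom}
There is a constant $c_j\in\left]0,1/4\right]$ with the following property. For
every $z_0\geq1$, putting $\beta:=c_jz_0^{-j}$, there exists $\Delta\in\cT_j$
such that $|\Delta|\leq1/4$ and
\[
\bE[\Delta(Z)P(Z)]=\beta P(z_0)\quad
\text{for every polynomial $P$ of degree at most $j$.}
\]
\end{lemma}
\begin{proof}
We claim that the linear map $\Delta\mapsto(\bE[\Delta(Z)Z^r])_{0\leq r\leq j}$
from $\cT_j$ to $\bR^{j+1}$ is onto. Otherwise, some nonzero real polynomial $P$
of degree at most $j$ satisfies $\bE[e^{\im\omega Z}P(Z)]=0$ for the $2j+1$
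integers $\omega$ with $|\omega|\leq j$. But
$\bE[e^{\im\omega Z}P(Z)]=e^{-\omega^2/2}\,\bE P(Z+\im\omega)$, and
$\bE P(Z+\im\omega)$ is a nonzero polynomial in $\omega$ of the same degree as
$P$, a contradiction.

Choose preimages $\Delta_0,\ldots,\Delta_j$ of the unit vectors. Since
$\bE\Delta_0(Z)=1$, we have $\sup|\Delta_0|\geq1$. It suffices to take
$c_j:=(4\sum_r\sup|\Delta_r|)^{-1}$ and $\Delta:=\beta\sum_rz_0^r\Delta_r$.
\end{proof}

The function $\Delta$ may take negative values, so there is no reason for
$S_{\psi+\Delta}$ to be stochastically larger than $S_\psi$. Nevertheless,
monotone games of order $K$ behave as if it were.
\begin{theorem}\label{th:order}
Let $z_0$ and $\Delta$ be as in Lemma~\ref{lem:mom}, and let $\psi\in\cT_j$ be
such that $\psi$ and $\psi+\Delta$ take their values in $[0,1]$. Then, for every
$\phi\in\cMG^K(N)$,
\[
\bE\phi(S_{\psi+\Delta})\geq\bE\phi(S_\psi)-O(z_0/n)\,\phi(N).
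\]
\end{theorem}
\begin{proof}
For $\theta\in[0,1]$, let $\psi_\theta:=\psi+\theta\Delta$, which takes its
values in $[0,1]$, and let $F(\theta):=\bE\phi(S_{\psi_\theta})$. By
(\ref{eq:ext}),
\begin{equation}\label{eq:F}
F'(\theta)=\sum_{i\in N}\bE\Big[\Delta(Z_i)\,
\partial_i\tilde\phi\big((\psi_\theta(Z_l))_{l\neq i}\big)\Big].
\end{equation}
Fix $\theta$ and $i$. The variables $W_l:=Z_l-\rho_{il}Z_i$, $l\neq i$, are
jointly Gaussian with $Z_i$ and uncorrelated with it, so the family $(W_l)$ is
independent of $Z_i$. We condition on its value $(w_l)$. The $i$th term of
(\ref{eq:F}) becomes $\bE[\Delta(Z)H(Z)]$, where
\[
H(z):=\partial_i\tilde\phi\big((\psi_\theta(w_l+\rho_{il}z))_{l\neq i}\big).
\]
By (\ref{eq:deriv}), $0\leq H(z)\leq\phi(N)$ for \emph{every} real $z$.

Each function $z\mapsto\psi_\theta(w_l+\rho_{il}z)$ is a finite linear
combination of exponentials $e^{\im\omega z}$ with real $\omega$ and
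$|\omega|\leq j\eta$. As $\partial_i\tilde\phi$ has degree less than $K$, the
same holds for $H$ with $|\omega|\leq\tau:=jK\eta$. Bernstein's inequality
\cite[Ch.~11]{boa54} says that an entire function $f$ of exponential type at
most $\tau$, bounded on $\bR$, satisfies
$\sup_\bR|f'|\leq\tau\sup_\bR|f|$. Applying it $j+1$ times, we get
$|H^{(j+1)}|\leq\tau^{j+1}\phi(N)$. So the Taylor polynomial $P$ of degree $j$
of $H$ at 0 satisfies
\[
|H(z)-P(z)|\leq\tau^{j+1}\phi(N)\,|z|^{j+1},\quad z\in\bR.
\]
We use this first at $z=Z$ and then at $z=z_0$. By Lemma~\ref{lem:mom},
\begin{align*}
\bE[\Delta(Z)H(Z)]&\geq\beta P(z_0)-\tau^{j+1}\phi(N)\,\bE|Z|^{j+1}\\
&\geq\beta H(z_0)-\tau^{j+1}\phi(N)\big(\beta z_0^{j+1}+\bE|Z|^{j+1}\big).
\end{align*}
Now $H(z_0)\geq0$ and $\beta z_0^{j+1}\leq z_0$. Also $(j+1)\gamma/2>2$, so that
$\tau^{j+1}=O(n^{-2})$ by (\ref{eq:par}). Therefore each term of (\ref{eq:F}) is
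at least $-O(z_0n^{-2})\phi(N)$. It remains to sum over $i$ and to integrate
over $\theta$.
\end{proof}

\section{The gap between the $k$-additive core and the monotonic core}\label{sec:gap}
Passing from $\psi$ to $\psi+\Delta$ adds $\beta$ to $\hat\psi_0$ and
$\beta z_0$ to $\hat\psi_1$. By Lemma~\ref{lem:conc}, the coalition grows by
about $\beta n$ players while $\|b\|$ can move by $\beta z_0$. By
Lemma~\ref{lem:small}, really adding $\beta n$ players cannot move $\|b\|$ that
much when $z_0$ is large. The main result exploits this difference.
\begin{theorem}\label{th:main}
For all $\eps,\gamma\in\left]0,1/2\right[$ there exist integers $k$ and $n_0$
such that, for every $n\geq n_0$, there is a capacity $v$ on $n$ players with
the following properties.
\begin{enumerate}
\item Some $\pi\in\core^k(v)$ satisfies $\|\pi-v\|_\infty\leq\eps$, and
  $\mcore^k(v)\neq\emptyset$.
\item For every $K\leq n^{1/2-\gamma}$ and every $\phi\in\mcore^K(v)$, at least
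  $(1-\eps)2^n$ coalitions $S$ satisfy
\[
\phi(S)-v(S)\geq1-\eps.
\]
\item For every $K\leq n^{1/2-\gamma}$ and every $\phi\in\cMG^K(N)$, we have
  $\|\phi-v\|_\infty\geq1/2-\eps$.
\end{enumerate}
\end{theorem}
\begin{proof}
It is enough to treat $K=\lfloor n^{1/2-\gamma}\rfloor$. Put
$\delta:=\eps^2/3$. For $L\geq1$, let $z_0:=2L$ and $\beta:=c_j(2L)^{-j}$. Since
$e^{-L^2/200}$ decreases faster than any power of $L$, we can fix $L$, depending
only on $\eps$ and $\gamma$, such that $9e^{-L^2/200}\leq\delta\beta/2$. For
large $n$ we also have $9\kappa\leq\delta\beta/2$, hence
\begin{equation}\label{eq:xi}
\xi_L\leq\delta\beta.
\end{equation}
Below, $o(1)$ refers to $n\rightarrow\infty$ with $\eps,\gamma$ fixed, and is
uniform in $\phi$.

Let us construct $v$. Let $\chi$ be the continuous function equal to 0 on
$\left]-\infty,1/2\right]$, equal to 1 on $\left[1/2+\beta,\infty\right[$, and
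affine in between. Define
\[
s(S):=\frac{|S|}n+\frac{\|b(S)\|}L,\qquad w(S):=\chi(s(S)).
\]
Then $w(\emptyset)=0$ and $w(N)=1$. If $S\subseteq T$ and $R:=T\setminus S$,
Lemma~\ref{lem:small} gives $s(T)-s(S)\geq|R|/n-\|b(R)\|/L\geq-\xi_L$. As $\chi$
is nondecreasing and $1/\beta$-Lipschitz, (\ref{eq:xi}) yields
$w(T)\geq w(S)-\delta$. We put $v(N):=1$ and
\[
v(S):=\max\Big(0,\ \min_{T\supseteq S}w(T)-\delta\Big),\quad S\neq N.
\]
This is a capacity, and
\begin{equation}\label{eq:vw}
w-2\delta\leq v\leq w,\qquad v(S)\leq\max(0,w(S)-\delta)\ \text{ for }S\neq N.
\end{equation}

(i) We have $w(S)=h(|S|/n,\|b(S)\|^2)$, where $h(t,t'):=\chi(t+\sqrt{t'}/L)$ is
a continuous function on $[0,1]\times[0,42]$ which does not depend on $n$. The
bivariate Bernstein polynomials of $h$ on this rectangle take their values in
$[0,1]$, agree with $h$ at the corners, and converge uniformly to $h$. Let $B$
be one of them with $|B-h|\leq\delta$, and
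\[
\pi(S):=B(|S|/n,\|b(S)\|^2).
\]
Then $\pi(\emptyset)=h(0,0)=0$ and $\pi(N)=h(1,0)=1$. The game $\pi$ is
$k$-additive as soon as $k\geq2\deg B$. By (\ref{eq:vw}) we have
$0\leq\pi-v\leq3\delta\leq\eps$, so $\pi$ is as required.

If $|S|\leq n/256$, Lemma~\ref{lem:small} gives $s(S)\leq8\sqrt{|S|/n}\leq1/2$,
hence $v(S)=0$. Also $v(S)\leq1-\delta$ for all $S\neq N$. Therefore the game
$S\mapsto1-(1-|S|/n)^k$ belongs to $\mcore^k(v)$ as soon as
$(255/256)^k\leq\delta$. Both conditions on $k$ depend only on $\eps$ and
$\gamma$.

(ii) Take $\Delta$ from Lemma~\ref{lem:mom} and $\psi:=1/2-\Delta$, so that
$S_{\psi+\Delta}=U$. We have $\hat\psi_0=1/2-\beta$ and $\hat\psi_1=-2L\beta$.
By Lemma~\ref{lem:conc},
\[
\bE\big|s(S_\psi)-(1/2+\beta)\big|=o(1),\qquad \bE\big|s(U)-1/2\big|=o(1).
\]
Thus $\bE w(S_\psi)=1-o(1)$ and $\bE w(U)=o(1)$, and by (\ref{eq:vw}),
\begin{equation}\label{eq:sep}
\bE v(S_\psi)\geq1-2\delta-o(1),\qquad \bE v(U)=o(1).
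\end{equation}
On the other hand, Theorem~\ref{th:order} gives
\begin{equation}\label{eq:cmp}
\bE\phi(U)\geq\bE\phi(S_\psi)-o(1)\quad
\text{for all }\phi\in\cMG^K(N)\text{ with }\phi(N)\leq2.
\end{equation}
Let $\phi\in\mcore^K(v)$. Since $\phi\geq v$, (\ref{eq:sep}) and (\ref{eq:cmp})
show that the nonnegative variable $1-\phi(U)+v(U)$ has expectation at most
$2\delta+o(1)$, which is at most $\eps^2$ for large $n$. By Markov's inequality,
it exceeds $\eps$ with probability at most $\eps$.

(iii) Let $\phi\in\cMG^K(N)$ and $D:=\|\phi-v\|_\infty$. We may assume $D\leq1$,
so that (\ref{eq:cmp}) applies and gives
$\bE v(U)+D\geq\bE v(S_\psi)-D-o(1)$. By (\ref{eq:sep}),
$D\geq1/2-\delta-o(1)$, which is at least $1/2-\eps$ for large $n$.
\end{proof}

\begin{remark}
\begin{enumerate}
\item An element of the monotonic core of a capacity never overpays a coalition
  by more than 1. So both the maximal overpayment and the total overpayment
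  (the criterion of \cite{grru20}) are within a factor $(1-\eps)^2$ of their
  worst conceivable values.
\item By Proposition~\ref{prop:easy} (iii), $v$ cannot be chosen to be a simple
  game when $\eps\leq1/4$.
\item We do not know whether the exponent $1/2$ can be increased.
\end{enumerate}
\end{remark}

In Theorem~\ref{th:main} the order $k$ depends on $\eps$. We now fix $k=2$, the
first order not covered by Proposition~\ref{prop:easy} (i). The two errors can
still be of exponentially different sizes.
\begin{theorem}\label{th:two}
Let $\gamma\in\left]0,1/2\right[$ and $j=\lceil4/\gamma\rceil$. There exist
$c>0$ and $n_0$ such that, whenever $n\geq n_0$, $2\leq K\leq n^{1/2-\gamma}$
and $K^2n^{\gamma-1}\leq\eps\leq c$, there is a capacity $v$ on $n$ players,
with a nonempty core, such that:
\begin{enumerate}
\item some $\pi\in\core^2(v)$ satisfies $\|\pi-v\|_\infty\leq\eps$;
\item every $\phi\in\cMG^K(N)$ satisfies
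  $\|\phi-v\|_\infty\geq c\,(\ln(1/\eps))^{-j/2}$.
\end{enumerate}
\end{theorem}
\begin{proof}
We take $c\leq1/2$ and $L:=40\sqrt{\ln(1/\eps)}$, so that $L\geq27$. By
(\ref{eq:par}) we have $\kappa\leq2\eps$, hence $\xi_L\leq27\eps\leq L\eps$.
Define
\[
\pi(S):=\frac{|S|}n-\frac{\|b(S)\|^2}{14L},\qquad v(S):=\min_{T\supseteq S}\pi(T).
\]
The game $\pi$ is 2-additive, $\pi(N)=1$, and $\pi\geq0$ by
Lemma~\ref{lem:small}. Therefore $v$ is a capacity and $\pi\in\core^2(v)$. Since
$v(S)\leq|S|/n$, the equal division belongs to the core of $v$.

(i) Let $S\subseteq T$ and $R:=T\setminus S$. As $\|b\|\leq7$ on all coalitions,
we have $\|b(T)\|^2-\|b(S)\|^2\leq14\|b(R)\|$. By Lemma~\ref{lem:small},
\[
\pi(T)-\pi(S)\geq\frac{|R|}n-\frac{\|b(R)\|}L\geq-\frac{\xi_L}L\geq-\eps.
\]
Hence $\pi-\eps\leq v\leq\pi$.

(ii) Apply Lemma~\ref{lem:mom} with $z_0:=100L$, and let
$\psi(z):=\frac12+\frac14\sin z$. Both $\psi$ and $\psi+\Delta$ take their
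values in $[0,1]$, and $\hat\psi_1=e^{-1/2}/4>0.14$. By Lemma~\ref{lem:conc} and
the bound $\|b\|\leq7$,
\begin{align*}
\bE\pi(S_{\psi+\Delta})-\bE\pi(S_\psi)
&=\beta-\frac{(\hat\psi_1+100L\beta)^2-\hat\psi_1^2}{14L}+O(n^{-\gamma/5})\\
&\leq-\beta+O(n^{-\gamma/5}).
\end{align*}
Let $\phi\in\cMG^K(N)$ and $D:=\|\phi-v\|_\infty$, where we may assume $D\leq1$.
By Theorem~\ref{th:order} and (i),
\[
-O(z_0/n)\leq\bE\phi(S_{\psi+\Delta})-\bE\phi(S_\psi)
\leq2D+\eps-\beta+O(n^{-\gamma/5}).
\]
Here $\beta=c_j4000^{-j}(\ln(1/\eps))^{-j/2}$. If $c$ is small enough, then
$\eps\leq\beta/4$. Since $\ln(1/\eps)\leq\ln n$, the two $O(\cdot)$ terms add up
to at most $\beta/4$ once $n$ exceeds a bound depending only on $\gamma$. We
obtain $D\geq\beta/4$, which is the claim if $c\leq c_j4000^{-j}/4$.
\end{proof}

\begin{remark}
Let $\gamma\leq1/4$. Taking $K=\lfloor n^\gamma\rfloor$, we see that an accuracy
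$n^{-1+3\gamma}$ at order 2 may leave a monotone error as large as a negative
power of $\ln n$, up to order $n^\gamma$. By Proposition~\ref{prop:easy} (ii), an
accuracy $n^{-1-\gamma}$ gives a monotone error $O(n^{-\gamma})$ at order 2. So
the exponent of the factor $n$ in that proposition is optimal.
\end{remark}

\section{Preimputations induced by the monotonic $k$-additive core}\label{sec:imp}
The gap remains visible after sharing. Let $N':=N\cup\{0\}$, and consider the
following sharing function $q$ on $N'$. If $0\notin T$, the members of $T$ get
equal shares. If $0\in T$, then $q(T,0):=2^{1-|T|}$ and the other members divide
the rest equally. This function is positive, so $x^q(\core^2(v'))=\PI(v')$ for
every game $v'$ on $N'$ \cite[Th.~1]{grli11}.
\begin{corollary}\label{cor:imp}
For all $\eps,\gamma\in\left]0,1/2\right[$ there is an integer $k'$ such that,
for all large $n$, there are a capacity $v'$ on $N'$ with
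$\mcore^{k'}(v')\neq\emptyset$ and a game $\pi'\in\core^{k'}(v')$ with
$\|\pi'-v'\|_\infty\leq\eps$, for which
\[
x_0^q(v')\geq x_0^q(\pi')\geq1-\eps,
\]
whereas $x_0^q(\phi)\leq\eps$ for every $K\leq n^{1/2-\gamma}$ and every
$\phi\in\mcore^K(v')$.
\end{corollary}
\begin{proof}
With $U$ uniform among the subsets of $N$, every game $\phi$ on $N'$ satisfies
\[
x_0^q(\phi)=\sum_{T\ni0}2^{1-|T|}m^\phi(T)=\bE[\phi(U\cup0)-\phi(U)].
\]
Take $k,v,\pi$ from Theorem~\ref{th:main} applied with $\eps/3$, and $k':=k+1$.
Extend a game $f$ on $N$ to a game $f'$ on $N'$ by giving worth 1 to all
coalitions containing 0. In terms of the indicator $y_0$ of player 0, we have
$f'=y_0+(1-y_0)f$, so the order increases by at most 1. Capacities are sent to
capacities. Hence $\pi'\in\core^{k'}(v')$, $\|\pi'-v'\|_\infty\leq\eps/3$ and
$\mcore^{k'}(v')\neq\emptyset$.

Let $K=\lfloor n^{1/2-\gamma}\rfloor$, which is at least $k'$ for large $n$, and
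let $\phi\in\mcore^K(v')$. Then $\phi=1$ on $N$ and on all coalitions containing
0, and the restriction of $\phi$ to $N$ belongs to $\mcore^K(v)$. By
Theorem~\ref{th:main} (ii), $\bE\phi(U)-\bE v(U)\geq1-2\eps/3$. This gives
$x_0^q(\phi)=1-\bE\phi(U)\leq\eps$. As such a $\phi$ exists, it also gives
$\bE v(U)\leq2\eps/3$. Therefore $\bE v(U)\leq\bE\pi(U)\leq\eps$, which is the
claim on $v'$ and $\pi'$.
\end{proof}

We finish with what monotonicity brings in return. Since $\core^2(v)$ is never
empty \cite{migr10}, its nonemptiness says nothing on how well coalitions can be
treated by a classical preimputation. The monotonic core does give a guarantee.
We need the following result, stated in \cite{agbe24} as a bound on the
fractional certificate complexity of bounded polynomials.
\begin{proposition}\label{prop:abd}
(Agarwal and Ben-David \cite[Sec.~3]{agbe24}, building on \cite{anbeku21}) There
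is an absolute constant $C_0$ such that, for every $f\in\cG^k(N)$ with
$0\leq f\leq M$, some $y\in\bR^n_+$ satisfies $y(N)\leq C_0k^2M$ and
$y(S)\geq f(S)$ for all $S\subseteq N$.
\end{proposition}
After scaling, this yields a preimputation which is coalitionally rational up to
a factor $C_0k^2$. We show that, up to a further factor 4, such a preimputation
can be obtained by sharing the dividends.
\begin{theorem}\label{th:sel}
Let $v$ be a nonnegative game and $\phi\in\mcore^k(v)$. There exists
$x\in\Sel(\phi)$ such that
\[
x(S)\geq\frac{\phi(S)}{4C_0k^2}\geq\frac{v(S)}{4C_0k^2},\quad S\subseteq N.
\]
For each $k$, no factor larger than $4/k^2$ is valid for all $n$, $v$ and $\phi$.
\end{theorem}
\begin{proof}
The selectope is compact and convex. By the minimax theorem, it suffices to
find, for any given random coalition $S$, some $x\in\Sel(\phi)$ with
$\bE\phi(S)\leq4C_0k^2\,\bE x(S)$.

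Let $\lambda_i$ be the probability that $i\in S$. Define $x$ by giving each
dividend $m^\phi(T)$ to a member of $T$ with largest $\lambda_i$ if it is
nonnegative, and to a member with smallest $\lambda_i$ otherwise. Put
\[
M(A):=\max_{Y\subseteq N\setminus A}\big(\phi(Y\cup A)-\phi(Y)\big),\quad
A\subseteq N.
\]
Since $\phi$ is monotone, $M$ is nonnegative and monotone: for $A\subseteq A'$,
replace $Y$ by $Y\setminus A'$. The coalition $A_t:=\{i\mid\lambda_i>t\}$
receives all positive dividends of the sets which meet it, and only those
negative dividends whose sets it contains. On the other hand, for $Y$ disjoint
from $A_t$, the difference $\phi(Y\cup A_t)-\phi(Y)$ is the sum of the dividends
of the subsets of $Y\cup A_t$ which meet $A_t$. Hence $x(A_t)\geq M(A_t)$. With
$N_l:=A_{2^{-l}}$, so that $N_0=\emptyset$, we get
\begin{equation}\label{eq:layer}
\bE x(S)=\sum_i\lambda_ix_i=\int_0^1x(A_t)\,dt\geq\sum_{l\geq1}2^{-l-1}M(N_l).
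\end{equation}

For $l\geq1$, let $f_l(T):=\phi(T\setminus N_{l-1})-\phi(T\setminus N_l)$. Then
$f_l\in\cG^k(N)$, $0\leq f_l\leq M(N_l)$, and $\phi(S)=\sum_lf_l(S)$ almost
surely. Let $y$ be given by Proposition~\ref{prop:abd} for $f_l$. We have
$f_l(S)=f_l(S\setminus N_{l-1})\leq y(S\setminus N_{l-1})$, and
$\lambda_i\leq2^{1-l}$ outside $N_{l-1}$. Therefore
$\bE f_l(S)\leq2^{1-l}C_0k^2M(N_l)$. Summing over $l$ and using
(\ref{eq:layer}) proves the first claim.

For the second one, let $r:=\lceil k/2\rceil$ and
$R(t):=\sum_{l=0}^{r-1}(2l+1)P_l(1-2t)$, where the $P_l$ are the Legendre
polynomials with $P_l(1)=1$. Then $R(0)=r^2$ and, by orthogonality,
$\int_0^1R^2=r^2$. The polynomial $Q(t):=r^{-2}\int_0^tR^2$ is nondecreasing, of
degree $2r-1\leq k$, with $Q(1)=1$ and $Q'(0)=r^2\geq k^2/4$. The capacity
$v(S):=Q(|S|/n)$ belongs to $\mcore^k(v)$. Every preimputation gives at most
$1/n$ to some player $i$, while $nv(i)$ tends to $r^2$ as $n$ tends to infinity.
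\end{proof}

\end{document}
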